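# An arithmetic obstruction to variance estimation under boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotekal (2024) showed that the noise variance in a normal means model with bounded means has minimax square error of order $(\log\log n/\log n)^2$, using the vanishing of all Gaussian cumulants beyond the second. This article asks which of those cumulants are needed. The noise is unknown and subgaussian, and its cumulants are assumed to vanish only at the orders in a set $S$. We prove that uniformly consistent estimation is impossible unless, for every even $m$, some $r\in S$ has $\gcd(r,m)\in\{2,m\}$. This condition is also sufficient for sets with a weak equidistribution property, including arithmetic progressions and the values of integer polynomials at integers or primes. An example shows that the property cannot be omitted. Consequently, sets of density arbitrarily close to one can fail, while the orders $2p$ with $p$ prime suffice. For finite unions of progressions, the minimax risk is either bounded away from zero or of the Gaussian order. For the orders $2p$, it lies between $(\log\log n)^4/\log^2 n$ and $1/\log n$ up to constants, so the Gaussian rate is unattainable.

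## 1 Introduction

Suppose the statistician observes

$$X_i=\mu_i+\sigma\xi_i,\qquad \xi_i\overset{iid}{\sim}P,\qquad 1\le i\le n, \tag{1}$$

where $(\mu,\sigma)$ belongs to $\Theta=\{\|\mu\|_\infty\le1,\ 0<\sigma\le2\}$. When $P=N(0,1)$, the data reveal every cumulant of the empirical distribution of the means except the second. Kotekal [9, Proposition 1] observed that boundedness determines the missing one, and built a rate-optimal estimator of $\sigma^2$ on this fact. The same article shows that consistent estimation is impossible when $P$ is only known to be subgaussian.

To see how far the positive result can be pushed, fix $S\subset\{3,4,\dots\}$. Let $\Xi(S)$ be the class of laws $P$ with mean $0$ and variance $1$ such that $\int e^{\lambda x}P(dx)\le e^{2\lambda^2}$ for all real $\lambda$, and whose cumulants satisfy $\kappa_r(P)=0$ for $r\in S$. Define

$$\mathcal R_n(S)=\inf_{\hat\sigma}\ \sup_{(\mu,\sigma)\in\Theta,\ P\in\Xi(S)}E_{\mu,\sigma,P}\left(|\hat\sigma^2-\sigma^2|^2\right). \tag{2}$$

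Theorems 1 and 2 and Proposition 5 of [9] settle the two extreme cases,

$$\mathcal R_n(\{3,4,\dots\})\asymp\left(\frac{\log\log n}{\log n}\right)^2,\qquad \mathcal R_n(\emptyset)\asymp1. \tag{3}$$

We study the sets in between. Notation is collected in Appendix D.

### 1.1 Related work

The closest work is [9]. Earlier, Matias [13] obtained the risk $1/\log n$ for Gaussian noise by evaluating the empirical moment generating function at a large real argument. Butucea and Matias [3] treated known noise shapes under Fourier conditions on the signal, and Wu and Yang [17] treated finite Gaussian mixtures. Gassiat, Le Corff and Lehéricy [6] allow unknown noise, but need a multivariate signal with dependent components. Like them, we use analytic continuation from a neighborhood of the origin.

For moments, the corresponding identification problem is answered by the Müntz–Szász theorem [2]. The moments with orders in $S$ determine the second moment of every law on $[0,1]$ exactly when $\sum_{r\in S}1/r=\infty$. For cumulants, the answer will instead depend on divisibility.

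The use of complex zeros to study cumulants is well established. Marcinkiewicz [12] showed that only Gaussian laws have finitely many nonzero cumulants. Chen, De and Servedio [4] used zeros to bound the gaps between nonzero cumulants of bounded laws, and Michelen and Sahasrabudhe [14] used power sums of zeros to prove central limit theorems. Bobkov, Chistyakov and Götze [1] construct subgaussian laws with prescribed zeros by convolving polynomial multiples of Gaussian densities, as we do in Section 3. Contour integrals for power sums of zeros are a standard numerical tool [5]. The repeated halving in Appendix B follows an idea of Stromquist and Woodall [16].

### 1.2 Main contribution

For even $m\ge2$, put $S_m=\{r\in S:\gcd(r,m)\in\{2,m\}\}$. The governing condition is

$$S_m\neq\emptyset\quad\text{for every even }m. \tag{4}$$

Its necessity holds for all $S$. Its sufficiency uses the following property.

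**Definition 1.** A set $A$ of positive integers is *spread* if the closure of $\{r\theta \bmod 1:r\in A\}$ in $(\mathbb R/\mathbb Z)^d$ has positive measure whenever $d\ge1$ and $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. A set is *regular* if its intersection with each residue class is finite or spread.

Arithmetic progressions, the values of an integer polynomial at the positive integers or at the primes, and finite unions of such sets are regular (Lemma 8). For regular $S$, Theorems 2 and 4 give the dichotomy

$$\mathcal R_n(S)\lesssim\frac1{\log n}\ \text{ if (4) holds},\qquad \inf_n\mathcal R_n(S)>0\ \text{ if (4) fails}. \tag{5}$$

If $S$ is a finite union of progressions satisfying (4), the rate is exactly $(\log\log n/\log n)^2$, with constants depending on $S$ (Theorem 3). This does not extend to all regular sets. For the doubled primes $2\mathbb P=\{4,6,10,14,22,\dots\}$, Theorems 2 and 5 give

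$$\frac{(\log\log n)^4}{\log^2n}\lesssim\mathcal R_n(2\mathbb P)\lesssim\frac1{\log n}. \tag{6}$$

Theorem 1 is the matching refinement of [9, Proposition 1]. For regular $S$, the cumulants with orders in $S$ determine the variance of every bounded law exactly when $S$ contains numbers $2q$ in which the least prime factor of $q$ is arbitrarily large.

**Remark 1.** The size of $S$ is a poor guide. Take $m=2\cdot N!$ with $N\geq3$, and let $S$ contain every $r\ge3$ with $\gcd(r,m)\notin\{2,m\}$. This set includes $3,\dots,2N$, and its density tends to one as $N\to\infty$. Nevertheless, its risk is bounded away from zero. Among sparse sets, the orders $j^2+1$ suffice and so do the orders $j^2+2$. The orders $j^2+3$ do not, since then $S_8=\emptyset$.

**Remark 2.** The two values of the gcd play different roles. A regular set containing multiples of every integer forces the noise to be Gaussian, by Lemma 2 below. The value $2$ permits infinite-dimensional noise classes. For example, $\Xi(\{6,10,14,18,\dots\})$ contains every density $\varphi(1+\sum_{j=1}^Ja_jHe_{4j})$ that obeys the subgaussian bound. Not knowing the noise within this class costs only a constant factor.

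**Remark 3.** Two questions remain open. We do not close the gap in (6), and we do not characterize the irregular sets that permit consistent estimation. Section 4 shows that (4) alone is not the answer to the second question.

## 2 A contour-based estimator

The estimator reads $\sigma^2$ from the moment generating function on a large circle. On such a circle the bounded means have little effect, and the unknown features of the noise cancel.

### 2.1 A brief review of zeros and cumulants

Write $M_P(z)=\int e^{zx}P(dx)$. If $P$ is subgaussian, $M_P$ is entire of order at most two. By Hadamard's factorization theorem [11], its zeros $w$, listed with multiplicity, satisfy $\sum|w|^{-3}<\infty$ and

$$\kappa_r(P)=-(r-1)!\sum_w w^{-r},\qquad r\ge3. \tag{7}$$

If $P$ has bounded support, the order is at most one and (7) also holds for $r=2$.

For an entire function $f$ with no zeros on $|z|=\rho$, define

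$$J_\rho(f)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{f'(z)}{f(z)}\,\frac{dz}{z^2}.$$

Then $J_\rho(fg)=J_\rho(f)+J_\rho(g)$, and the residue theorem gives

$$J_\rho(M_P)=\kappa_2(P)+\sum_{|w|<\rho}w^{-2}. \tag{8}$$

**Lemma 1.** *If $G$ is supported on $[-1,1]$ and $M_G$ has no zeros on $|z|=\rho$, then $|J_\rho(M_G)|\le2e/\rho$.*

*Proof.* Since $|M_G(z)|\le e^{|z|}$, Jensen's formula shows that at most $et$ zeros lie in $|z|\le t$. By (7) with $r=2$ and (8),

$$|J_\rho(M_G)|\le\sum_{|w|>\rho}|w|^{-2}\le\int_\rho^\infty 2et\cdot t^{-3}\,dt=\frac{2e}{\rho}.\qquad\square$$

### 2.2 Identifying the noise variance from the marginal zeros

The next lemma separates the sum in (7) into circles and transfers its vanishing from one order to another. The transfer works because multiplicities are integers.

**Lemma 2.** *Let $W\subset\mathbb C\setminus\{0\}$ have finitely many points in each disc. Let $\nu:W\to\mathbb Z$ satisfy $\sum|\nu(w)||w|^{-3}<\infty$ and $\sum\nu(w)w^{-r}=0$ for all $r\in S$. For each $R>0$ there is an even integer $m_R$ with the following property. If $m$ is a multiple of $m_R$ and $A\subset S$ is spread, then there is $a\in A$ such that*

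$$\sum_{|w|=\rho}\nu(w)w^{-r}=0\quad\text{for all }\rho\le R\text{ and all }r\in\mathbb Z\text{ with }\gcd(r,m)=\gcd(a,m).$$

*Proof.* The numbers $|w|/w$ with $|w|\le R$ generate a finitely generated subgroup of the unit circle. Let $m_R$ be an even multiple of the order of its torsion subgroup, and put $\omega=e^{2\pi i/m}$. We can write

$$|w|/w=\omega^{b(w)}e^{2\pi i\langle v(w),\theta\rangle},\qquad b(w)\in\{0,\dots,m-1\},\quad v(w)\in\mathbb Z^d,$$

with $1,\theta_1,\dots,\theta_d$ linearly independent over $\mathbb Q$. By adding an unused coordinate we may assume $d\ge1$. For $\rho\le R$, define the trigonometric polynomial

$$t_{\rho,a}(x)=\sum_{|w|=\rho}\nu(w)\,\omega^{ab(w)}e^{2\pi i\langle v(w),x\rangle}.$$

If $r\equiv a\pmod m$, then $\sum_{|w|=\rho}\nu(w)w^{-r}=\rho^{-r}t_{\rho,a}(r\theta)$.

Since $A$ is spread, we can choose $a\in A$ so that the closure $E$ of $\{r\theta \bmod 1:r\in A,\ r\equiv a\}$ has positive measure. Suppose some $t_{\rho,a}$ is not identically zero, and take the smallest such $\rho$. For $r\in A$ with $r\equiv a$, the hypothesis and dominated convergence give

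$$|t_{\rho,a}(r\theta)|\le\sum_{|w|>\rho}|\nu(w)|(\rho/|w|)^r\longrightarrow0\qquad(r\to\infty).$$

Hence $t_{\rho,a}$ vanishes at all but countably many points of $E$. This is a contradiction, because the zero set of a nonzero trigonometric polynomial is null.

Thus, for every $\rho\le R$ and $v\in\mathbb Z^d$, the integer polynomial $\sum_{|w|=\rho,\,v(w)=v}\nu(w)x^{b(w)}$ vanishes at $x=\omega^a$. If $\gcd(r,m)=\gcd(a,m)$, then $\omega^r$ and $\omega^a$ are roots of unity of the same order. Cyclotomic polynomials are irreducible, so the polynomial also vanishes at $\omega^r$. Therefore $t_{\rho,r}\equiv0$. $\square$

Write $T_m=\{r\in S:\gcd(r,m)=2\}$ for even $m$.

**Lemma 3.** *Let $S$ be regular. If every $S_m$ is nonempty, then every $S_m$ is spread. The same holds for the sets $T_m$.*

*Proof.* If $m\mid m'$, then $S_{m'}\subset S_m$. A given $r\ge3$ does not belong to $S_{m'}$ when $2r\mid m'$. Hence a finite $S_m$ would produce an empty $S_{m'}$. So $S_m$ is infinite, and it contains an infinite intersection of $S$ with a residue class. That intersection is spread, and so is any set containing it. The same argument applies to $T_m$. $\square$

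**Proposition 1.** *Suppose $S_m$ is spread for every even $m$. Let $P\in\Xi(S)$, let $G$ be supported on $[-1,1]$, and put $M(z)=M_G(z)M_P(\sigma z)$. If $M$ has no zeros on $|z|=\rho$, then $|J_\rho(M)-\sigma^2|\le2e/\rho$.*

*Proof.* By (8) and Lemma 1, it is enough to show that the zeros of $M_P$ on each circle about the origin satisfy $\sum w^{-2}=0$. Take any $R$ for which $|z|\le R$ contains a zero. Apply Lemma 2 with $\nu$ the multiplicity, $m=m_R$ and $A=S_m$. If $\gcd(a,m)=m$, then taking $r=0$ says that positive multiplicities sum to zero, which is impossible. Hence $\gcd(a,m)=2$, and we take $r=2$. $\square$

Say that $S$ *determines the variance* if any two compactly supported laws whose cumulants agree at all orders in $S$ have equal variances.

**Theorem 1.** *If every $T_m$ is spread, then $S$ determines the variance. If some $T_m$ is empty, then it does not, even among laws with equal means. In particular, a regular set determines the variance if and only if every $T_m$ is nonempty.*

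*Proof of the first assertion.* Let $\nu(w)$ be the difference between the multiplicities of $w$ as a zero of the two moment generating functions. Lemma 2 with $A=T_m$ gives $\sum_{|w|=\rho}\nu(w)w^{-2}=0$ for every $\rho$. Sum over $\rho$ and use (7) with $r=2$. $\square$

The second assertion is proved in Section 3. The last then follows from Lemma 3.

### 2.3 Methodology

Let $\hat M(z)=n^{-1}\sum_ie^{zX_i}$. Its expectation is the function $M$ of Proposition 1 with $G=n^{-1}\sum_i\delta_{\mu_i}$. Since $J_\rho$ is unstable when the contour passes near a zero, we choose the radius from the data. Put $R=\sqrt{\log n}/150$, and let $\hat\rho$ be the smallest maximizer of $\min_{|z|=\rho}|\hat M(z)|$ over $\rho\in[R,2R]$. The number $J_{\hat\rho}(\hat M)$ is real, and we set

$$\hat\sigma^2=\big(J_{\hat\rho}(\hat M)\vee0\big)\wedge4. \tag{9}$$

This estimator does not depend on $S$.

**Theorem 2.** *There is a universal constant $C$ such that, if $S_m$ is spread for every even $m$, the estimator (9) satisfies, for $n\ge2$,*

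$$\sup_{(\mu,\sigma)\in\Theta,\ P\in\Xi(S)}E_{\mu,\sigma,P}\left(|\hat\sigma^2-\sigma^2|^2\right)\le\frac{C}{\log n}.$$

*In particular, this holds for every regular $S$ satisfying (4).*

When $S$ contains a suitable progression, averaging $M'/M$ over finitely many rotations removes the unknown noise shape. What remains can be continued analytically to a radius of order $\log n/\log\log n$.

**Theorem 3.** *Suppose $S$ contains all sufficiently large $r\equiv a\pmod m$, where $m$ is even and $\gcd(a,m)\in\{2,m\}$. Then*

$$\mathcal R_n(S)\asymp\left(\frac{\log\log n}{\log n}\right)^2,$$

*with constants depending only on $m$.*

Every finite union of progressions satisfying (4) meets this hypothesis. Indeed, take $m$ to be an even common multiple of the differences, and recall that $S_m$ is infinite. Theorems 2 and 3 are proved in Appendix A.

## 3 Lower bound

We use Le Cam's method in the following form. Suppose two hypotheses draw the means i.i.d. from laws on $[-1,1]$ and use noise laws in $\Xi(S)$ with $\sigma\le2$. If their noise variances differ by $\delta$, and the two laws of the sample are at total variation distance $t$, then

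$$\mathcal R_n(S)\ge\delta^2(1-t)/4. \tag{10}$$

Our hypotheses differ by moving a set of zeros from the means to the noise. Call a finite or countable multiset $W$ of nonreal numbers *admissible* if it is invariant under conjugation and $h(W):=\sum_{w\in W}|\operatorname{Im}w|^{-1}$ is finite. Put

$$F_W(z)=\prod_{w\in W}(1-z/w),\qquad p_r(W)=\sum_{w\in W}w^{-r}.$$

Near the origin, $\log F_W(z)=-\sum_{r\ge1}p_r(W)z^r/r$.

**Lemma 4.** *Let $W$ and $W'$ be admissible, possibly empty.*

*(i) If $h(W)+h(W')\le1$, there are laws $G,G'$ on $[-1,1]$ with $M_G/M_{G'}=F_W/F_{W'}$.*

*(ii) If $h(W)\le1$ and $p_1(W)=0$, then $e^{z^2/2}F_W(z)=M_P(\sigma z)$ for some $P\in\Xi(\emptyset)$, where $\sigma^2=1-p_2(W)\in[1/2,3/2]$.*

*Proof.* A pair $a\pm ib$ with $b>0$ contributes the factor $q(z)=((z-a)^2+b^2)/(a^2+b^2)$.

(i) Direct integration gives

$$\int_{-\pi/(2b)}^{\pi/(2b)}e^{zx}e^{-ax}\cos(bx)\,dx=\frac{2b\cosh(\pi(z-a)/(2b))}{(z-a)^2+b^2}.$$

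Thus $q$ is a ratio of two moment generating functions. The numerator belongs to a law on the two points $\pm\pi/(2b)$. The denominator belongs to the density proportional to $e^{-ax}\cos(bx)$ between them. For each pair in $W$, assign the first law to $G$ and the second to $G'$. Do the reverse for $W'$, and convolve. The half-widths sum to $\pi(h(W)+h(W'))/4<1$.

(ii) If $Y\sim N(0,b^{-2})$, then

$$E\left(e^{zY}\,\frac{(b^2Y-a)^2}{a^2+b^2}\right)=q(z)e^{z^2/(2b^2)}.$$

So the right side is a moment generating function. The sum of $b^{-2}$ over all pairs is at most $1/4$. Convolving these laws with one further Gaussian gives the moment generating function $e^{z^2/2}F_W(z)$; for infinite $W$, use Lévy's continuity theorem. The mean is $0$, and the variance is $1-p_2(W)$ with $|p_2(W)|\le1/2$. Applying $1+x\le e^x$ to each factor $q$ gives $F_W(\lambda)\le e^{\lambda^2/4}$ for real $\lambda$. Since $3/4\le2\sigma^2$, the subgaussian bound follows. $\square$

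**Proposition 2.** *Suppose an admissible $W$ has $p_r(W)=0$ for $r\in S\cup\{1\}$ and $p_2(W)\ne0$. Then $\inf_n\mathcal R_n(S)>0$, and $S$ does not determine the variance.*

*Proof.* Dilate $W$ so that $h(W)\le1$, and apply Lemma 4 with $W'=\emptyset$. The resulting $P$ lies in $\Xi(S)$. Compare means drawn from $G$ under standard Gaussian noise with means drawn from $G'$ under the noise $\sigma\xi$, $\xi\sim P$. In both cases the observations are i.i.d. with moment generating function $M_{G'}(z)F_W(z)e^{z^2/2}$. Now use (10) with $t=0$ and $\delta=p_2(W)$. The pair $G,G'$ proves the second claim. $\square$

**Theorem 4.** *For every $S\subset\{3,4,\dots\}$ that violates (4), $\inf_n\mathcal R_n(S)>0$.*

*Proof.* Let $S_m=\emptyset$. Since $S_{2m}\subset S_m$, we may assume $4\mid m$. Put $\omega=e^{2\pi i/m}$ and

$$c_j=\sum_{a\bmod m:\ \gcd(a,m)=2}\omega^{aj}.$$

This is the sum of the $j$th powers of the primitive $(m/2)$th roots of unity. It is therefore an integer, with $c_{-j}=c_j$ and $|c_j|<m$. For each $j \bmod m$, let $W$ contain both points $e^{\pm i\pi/(2m)}\omega^j$ with multiplicity $m+c_j$. Then $W$ is admissible, and orthogonality of characters gives

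$$p_r(W)=2\cos\left(\frac{\pi r}{2m}\right)\left(m^2\,\mathbb 1_{\{m\mid r\}}+m\,\mathbb 1_{\{\gcd(r,m)=2\}}\right). \tag{11}$$

This vanishes on $S\cup\{1\}$, while $p_2(W)=2m\cos(\pi/m)>0$. Proposition 2 applies. $\square$

*Proof of the second assertion of Theorem 1.* Let $T_m=\emptyset$, again with $4\mid m$. Take $W$ as above, and let $W'$ have the same points with multiplicity $m$. Then $p_r(W)-p_r(W')$ is the second term in (11). It vanishes on $S\cup\{1\}$ but not at $r=2$. Dilate both multisets by the same large factor and apply Lemma 4(i). $\square$

The doubled primes satisfy (4) and are regular, so they admit no exact ambiguity. They still cost more than a constant factor.

**Theorem 5.** *There is a universal $c>0$ such that $\mathcal R_n(2\mathbb P)\ge c(\log\log n)^4/\log^2n$ for all large $n$.*

The proof, in Appendix B, matches the cumulants of the data up to order $2k$, where $k\asymp\log n/\log\log n$. The noise absorbs the discrepancy at order $2q$ whenever $q$ is composite with a small prime factor. Only about $k/\log k$ constraints remain for the means. They can be met with a variance gap of order $(\log k)/k$, compared with $1/k$ in [9].

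## 4 Irregular sets

Every infinite set of doubled primes satisfies (4). If the primes involved have positive upper density among all primes, Lemma 8 and Theorem 2 give consistent estimation. Very thin sets behave differently, so regularity cannot be removed from (5) or from the last assertion of Theorem 1.

**Theorem 6.** *Let $S=\{r_1,r_2,\dots\}\subset2\mathbb P$ with $r_1\ge14$ and $r_{k+1}\ge r_k^{5r_k}$. Then $\inf_n\mathcal R_n(S)>0$, and $S$ does not determine the variance.*

*Proof.* For $r\ge14$, an interval of length $4\pi/r$ contains a closed interval of length $r^{-4r-1}$ on which $0\le\cos(r\theta)\le r^{-4r}$. Also $4\pi/r_1\le\pi/3$ and $4\pi/r_{k+1}\le r_k^{-4r_k-1}$. Nested intervals therefore give $\theta\in[\pi/3,2\pi/3]$ such that

$$a_k:=4\cos(r_k\theta)/r_k\in[0,r_k^{-4r_k}]\quad\text{for all }k.$$

Let $W$ consist of the four points $\pm e^{\pm i\theta}$ and the roots of all the polynomials $1+a_kz^{r_k}$.

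The roots of the $k$th polynomial have modulus at least $r_k^4$, and their arguments are odd multiples of $\pi/r_k$. Since $r_k$ is even, they satisfy $|\operatorname{Im}w|\ge2r_k^3$. Hence $W$ is admissible.

These roots contribute $-r_ka_k$ to $p_{r_k}(W)$, and they contribute nothing to $p_r(W)$ unless $r_k\mid r$. The four initial points contribute $4\cos(r\theta)$ for even $r$ and $0$ for odd $r$. No element of $S$ divides another, so $p_r(W)=0$ on $S\cup\{1\}$. Finally, $p_2(W)=4\cos2\theta\le-2$, and Proposition 2 applies. $\square$

Infinitely many zeros are essential in this example.

**Proposition 3.** *Restrict the supremum in (2) to noise densities that are a polynomial, of arbitrary degree, times a Gaussian density. Then (5) holds for every $S$.*

*Proof.* The noise laws used for Theorem 4 have this form, which gives the lower bound. Now assume (4), and let $P\in\Xi(S)$ have this form. Then $M_P$ has finitely many zeros, so $\sum_w w^{-r}$ is a linear recurrence sequence in $r$. The Skolem–Mahler–Lech theorem [10] says that its zero set is a finite set together with finitely many progressions. Hence $Z=\{r\ge3:\kappa_r(P)=0\}$ is regular. It contains $S$ and so satisfies (4). Apply Theorem 2 to $Z$, noting that neither the estimator nor the constant depends on $Z$. $\square$

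## References

[1] Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2023). Strictly subgaussian probability distributions. arXiv:2308.01749.

[2] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

[3] Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11:309–340.

[4] Chen, X., De, A., and Servedio, R. A. (2020). Testing noisy linear functions for sparsity. In *STOC '20*, pp. 610–623.

[5] Delves, L. M. and Lyness, J. N. (1967). A numerical method for locating the zeros of an analytic function. *Math. Comp.* 21:543–560.

[6] Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50:303–323.

[7] Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16:665–670.

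[8] Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

[9] Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. In *Advances in Neural Information Processing Systems*.

[10] Lech, C. (1953). A note on recurring series. *Ark. Mat.* 2:417–421.

[11] Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

[12] Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44:612–618.

[13] Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6:271–292.

[14] Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems from the roots of probability generating functions. *Adv. Math.* 358.

[15] Rhin, G. (1973). Sur la répartition modulo 1 des suites $f(p)$. *Acta Arith.* 23:217–248.

[16] Stromquist, W. and Woodall, D. R. (1985). Sets on which several measures agree. *J. Math. Anal. Appl.* 108:241–248.

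[17] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48:1981–2007.

# Appendices

## A Upper bound

Let $M=E\hat M$, so that $|M(z)|\le\exp(|z|+8|z|^2)$. For $R\ge1$, put $K=520R^2$ and

$$\Delta_R=\sup_{|z|\le2R}\left(|\hat M(z)-M(z)|+|\hat M'(z)-M'(z)|\right).$$

Then $|M|\le e^K$ on $|z|\le8R$. By Cauchy's formula, $\Delta_R$ is at most three times the average of $|\hat M-M|$ on $|z|=4R$. Independence gives $E|\hat M(z)-M(z)|^2\le M(2\operatorname{Re}z)/n$. Hence

$$E\Delta_R^2\le9e^K/n. \tag{12}$$

### A.1 Proof of Theorem 2

The loss is at most $16$, so we may assume that $R=\sqrt{\log n}/150$ is at least $1$. Note that $e^{40K}\le n$. By (12), the event $\{\Delta_R\le e^{-16K}\}$ fails with probability at most $9e^{-7K}\lesssim1/\log n$.

Work on this event. By Lemma 7, $|M|\ge e^{-7K}$ on some circle with radius in $[R,2R]$. The choice of $\hat\rho$ then gives, on $|z|=\hat\rho$,

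$$|\hat M|\wedge|M|\ge e^{-7K}-2\Delta_R\ge e^{-7K}/2.$$

Also $|M|\vee|M'|\le e^K$ there, so

$$\left|\frac{\hat M'}{\hat M}-\frac{M'}{M}\right|\le4e^{15K}\Delta_R\le1.$$

Thus $|J_{\hat\rho}(\hat M)-J_{\hat\rho}(M)|\le1/R$, and Proposition 1 gives $|\hat\sigma^2-\sigma^2|\le(1+2e)/R$. This proves the risk bound. The last assertion follows from Lemma 3. $\square$

### A.2 Proof of Theorem 3

The lower bound follows from (3), since $N(0,1)\in\Xi(S)$. Below, $C$ depends only on $m$ and may change from line to line.

**Step 1: the noise cumulants.** We claim that $\kappa_r(P)=0$ whenever $P\in\Xi(S)$, $r\ge3$ and $r\equiv2\pmod m$. Fix $R$, and apply Lemma 2 to the zeros of $M_P$ with the modulus $m'=m\,m_R$.

If $m\mid a$, take $A$ to be the large multiples of $m'$. The lemma with exponent $0$ shows that there are no zeros in $|z|\le R$.

Otherwise $a/2$ is a unit modulo $m/2$, and it lifts to a unit $u$ modulo $m'$. Then $ur\equiv a\pmod m$ and $\gcd(ur,m')=\gcd(r,m')$. Taking $A$ to be the large integers congruent to $ur$ modulo $m'$ gives $\sum_{|w|\le R}w^{-r}=0$.

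In both cases, the claim follows from (7) as $R\to\infty$.

**Step 2: stability.** For $i=1,2$, let $M_i(z)=M_{G_i}(z)M_{P_i}(\sigma_iz)$, with $G_i$ on $[-1,1]$, $P_i\in\Xi(S)$ and $\sigma_i\le2$. Suppose $|M_1-M_2|\le\eta:=3n^{-1/4}$ on the unit disc. We show that $\delta=\sigma_1^2-\sigma_2^2$ satisfies $|\delta|\le C\log\log n/\log n$ for large $n$.

We have $M_i(0)=1$ and $|M_i|\le e^9$ on the unit disc. Hence there is a universal $b\in(0,1/2)$ such that $|M_i|\ge1/2$ on $|z|\le b$. On that disc, $|M_1'/M_1-M_2'/M_2|\le C\eta$.

With $\omega=e^{2\pi i/m}$, define $\Pi f(z)=m^{-1}\sum_{j=0}^{m-1}\omega^{-j}f(\omega^jz)$. This operator keeps the Taylor terms whose exponents are congruent to $1$ modulo $m$. By Step 1, on $|z|\le b$,

$$\Pi\left(\frac{M_1'}{M_1}-\frac{M_2'}{M_2}\right)(z)=H(z):=\delta z+\Pi\left(\frac{M_{G_1}'}{M_{G_1}}-\frac{M_{G_2}'}{M_{G_2}}\right)(z).$$

The function $H$ is meromorphic on $\mathbb C$. Put $D(z)=\prod_{i=1}^2\prod_{j=0}^{m-1}M_{G_i}(\omega^jz)$. Then $DH$ is entire and $|DH|\le(4|z|+2)e^{2m|z|}$. Also $|DH|\le C\eta$ on $|z|\le b$. For $R\ge1$, the three circles theorem with radii $b,2R,4R$ gives

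$$\max_{|z|\le2R}|DH|\le e^{CR}\eta^\alpha,\qquad\alpha=\frac{\log2}{\log(4R/b)}.$$

By Lemma 7, $|D|\ge e^{-112mR}$ on some circle $|z|=\rho\in[R,2R]$. Take $R=c\log n/\log\log n$ with $c=c(m)$ small. Then $|H|\le1$ on this circle, and so

$$\left|\delta+J_\rho(M_{G_1})-J_\rho(M_{G_2})\right|=\left|\frac1{2\pi i}\oint_{|z|=\rho}H(z)\frac{dz}{z^2}\right|\le\frac1R.$$

Lemma 1 gives $|\delta|\le(1+4e)/R$.

**Step 3: estimation.** Fix a sequence of triples $(G,P,\sigma)$ as in Step 2 whose functions $M_G(z)M_P(\sigma z)$ are dense among all such functions, in the supremum norm on the unit disc. Report $\sigma^2$ from the first triple whose function is within $2n^{-1/4}$ of $\hat M$, or report $0$ if there is none. By (12), $\Delta_1\le n^{-1/4}$ except with probability $O(n^{-1/2})$. On that event a triple is found, and Step 2 compares it with the truth. The loss is always at most $16$, so the risk bound follows. $\square$

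## B Lower bound

This appendix proves Theorem 5. Take $n$ large, and put $k=\lceil20\log n/\log\log n\rceil$ and $y=k^{1/3}$. Let $Q$ consist of the integers in $[2,k]$ that are prime or are products of two primes exceeding $y$. Every other integer in $[2,k]$ has a prime factor at most $y$. Put $N=|Q|+1$. Writing $\pi(\cdot)$ for the prime counting function, we have

$$\pi(k)\le|Q|\le\pi(k)+\sum_{y<p\le\sqrt k}\pi(k/p).$$

The estimates of Chebyshev and Mertens therefore give $N\asymp k/\log k$.

### B.1 Two constructions

Let $\Omega=\{\zeta\in\mathbb C:|\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}$.

**Lemma 5.** *There are a universal $c_0>0$ and points $\zeta_j,\zeta_j'\in\Omega$, $1\le j\le2N$, such that $\sum_j\operatorname{Re}(\zeta_j^q-(\zeta_j')^q)$ equals $c_0N$ for $q=1$ and equals $0$ for $q\in Q$.*

*Proof.* Put $\gamma(\zeta)=(\operatorname{Re}\zeta^q)_{q\in\{1\}\cup Q}\in\mathbb R^N$. Let $\mathcal A_l$ be the compact set of sums of $l$ differences $\gamma(\zeta)-\gamma(\zeta')$ with $\zeta,\zeta'\in\Omega$. These sets increase with $l$. We need $c_0Ne_1\in\mathcal A_{2N}$, where $e_1$ is the first coordinate vector.

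We first show that $c_0e_1\in\operatorname{conv}\mathcal A_1$. Write $\Phi(x)=\prod_{q\in Q}(1-x^2/q^2)=\sum_j\phi_jx^j$, and note that $\Phi(1)\ge1/2$. Put

$$f(t)=1+2\sum_{j\ge1}j!\,\phi_j\cos(jt),\qquad\zeta(t)=\exp(e^{it}-1)\in\Omega.$$

Expanding the exponential gives $\frac1{2\pi}\int_0^{2\pi}f(t)\operatorname{Re}\zeta(t)^q\,dt=e^{-q}\Phi(q)$. So the average of $f(t)\gamma(\zeta(t))$ is $e^{-1}\Phi(1)e_1$. Moreover,

$$|f(t)|\le2\sum_jj!\,|\phi_j|=2\int_0^\infty e^{-x}\prod_{q\in Q}(1+x^2/q^2)\,dx.$$

Let $a(t)$ count the integers in $[2,t]$ with at most two prime factors, counted with multiplicity. Since $a(t)=o(t)$, the logarithm of the last product is at most

$$\int_0^\infty\frac{a(t)}t\,\frac{2x^2}{t^2+x^2}\,dt=o(x),$$

uniformly in $k$. Hence $|f|\le C_0$ for a universal $C_0$. Since $\mathcal A_1$ contains $0$ and $\pm\gamma(\zeta)$, we may take $c_0=1/(2eC_0)$.

Next we pass from the convex hull to finite sums. The Hobby–Rice theorem [7] states that, given $N$ integrable real functions on an interval, one can make at most $N$ cuts and divide the pieces into two groups over which each function has equal integrals. A point of $\mathcal A_l$ is the integral of $d\gamma$ along $l$ segments of the convex set $\Omega$. Lay their parameter intervals end to end and apply the theorem. There are at most $l+N$ pieces, so keeping the smaller group gives

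$$\tfrac12\mathcal A_l\subset\mathcal A_{\lfloor(l+N)/2\rfloor}.$$

Iterating, $2^{-j}\mathcal A_{2^jN}\subset\mathcal A_{2N}$ for every $j$. The sets on the left approximate every point of $N\operatorname{conv}\mathcal A_1$, and $\mathcal A_{2N}$ is closed. $\square$

**Lemma 6.** *Let $D\ge4$ be even, $v>0$ and $\rho\ge20\sqrt{D/v}$. If the real numbers $a_j$ satisfy $|a_j|\le\rho^{-j}$, then*

$$\Big(1+\sum_{j=4}^{D-1}a_jz^j+(5z/\rho)^D\Big)e^{vz^2/2}$$

*is a moment generating function.*

*Proof.* Rescale so that $v=1$. The display is the Laplace transform of

$$\varphi(x)\Big(1+\sum_{j=4}^{D-1}a_jHe_j(x)+(5/\rho)^DHe_D(x)\Big),$$

so we need only check positivity. For $j\le D$, the zeros of $He_j$ are symmetric and have modulus at most $2\sqrt D\le\rho/10$ [9, Lemma 8]. Thus $|He_j(x)|\le(|x|\vee\rho/10)^j$.

If $|x|\le\rho/2$, the middle sum has modulus at most $1/8$. The last term can be negative only for $|x|\le\rho/10$, where it is at least $-2^{-D}$. If $|x|>\rho/2$, the last term is at least $(4|x|/\rho)^D$, while the middle sum has modulus at most $(2|x|/\rho)^D$. $\square$

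### B.2 Proof of Theorem 5

**The means.** Put $B=24N$. Let $W$ be the multiset of zeros of $\prod_j(1+\zeta_jz^2/B^2)(1+\bar\zeta_jz^2/B^2)$, and define $W'$ in the same way from the $\zeta_j'$. Together they have at most $16N$ points, each with $|\operatorname{Im}w|\ge B/\sqrt2$. Lemma 4(i) gives laws $G,G'$ on $[-1,1]$ such that, near the origin,

$$\log\frac{M_G(z)}{M_{G'}(z)}=\sum_{q\ge1}b_qz^{2q},\qquad b_q=\frac{2(-1)^{q-1}}{qB^{2q}}\sum_j\operatorname{Re}\big(\zeta_j^q-(\zeta_j')^q\big).$$

Here $|b_q|\le N^{1-2q}$ for all $q$. By Lemma 5, $b_q=0$ for $q\in Q$, and $\tau^2:=2b_1\asymp1/N$.

**The noise.** For each prime $p\le y$, let $\psi_p(z)$ be the sum of $b_qz^{2q}$ over those $q\in[2,k]$ whose least prime factor is $p$. Then $\sum_p\psi_p(z)=\sum_{q=2}^kb_qz^{2q}$.

Put $\rho=N^{3/4}/2$. On $|z|\le\rho$ we have $|\psi_p|\le\sum_{q\ge2}4^{-q}=1/12$, so $|e^{\psi_p}-1|\le1$. The $j$th Taylor coefficient of $e^{\psi_p}$ therefore has modulus at most $\rho^{-j}$.

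Let $D_p\le4k$ be the least multiple of $2p$ exceeding $2k$. Let $U_p$ be the Taylor polynomial of $e^{\psi_p}$ through degree $2k$, plus $(5z/\rho)^{D_p}$. It is a polynomial in $z^{2p}$. Since $\rho=k^{3/4-o(1)}\ge20\sqrt{4ky}$, Lemma 6 shows that $U_p(z)e^{z^2/(2y)}$ is a moment generating function. There are at most $y$ primes $p$, so

$$e^{(1+\tau^2)z^2/2}\prod_{p\le y}U_p(z)=M_P(\sigma z),\qquad\sigma^2=1+\tau^2,$$

for some law $P$ with mean $0$ and variance $1$.

We check that $P\in\Xi(2\mathbb P)$. The series $\log U_p$ contains only powers of $z^{2p}$. The only doubled prime among these exponents is $2p$, where the coefficient is $b_p=0$. For the subgaussian bound, note that

$$|U_p(z)|\le\sum_{i=0}^{2k}(5|z|/\rho)^{2i}\le\exp(50k|z|^2/\rho^2).$$

With $\beta=\tau^2/2+50ky/\rho^2=k^{-1/6+o(1)}$, we obtain $M_P(\sigma\lambda)\le e^{(1/2+\beta)\lambda^2}\le e^{2\sigma^2\lambda^2}$ for real $\lambda$.

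**Indistinguishability.** Compare means drawn from $G$ under standard Gaussian noise with means drawn from $G'$ under the noise $\sigma\xi$, $\xi\sim P$. The moment generating functions of one observation differ by $e^{z^2/2}V(z)$, where

$$V(z)=M_G(z)-M_{G'}(z)e^{\tau^2z^2/2}\prod_{p\le y}U_p(z)=\sum_{j>2k}d_jz^j.$$

The terms through degree $2k$ cancel by construction. For large $k$, we have $|V(z)|\le2\exp(|z|+k^{-1/7}|z|^2)$. Cauchy's estimate on the circle of radius $k^{1/14}\sqrt j$ gives

$$|d_j|\sqrt{j!}\le2\big(e^2k^{-1/14}\big)^j,\qquad j>2k.$$

Since $\int|He_j|\varphi\le\sqrt{j!}$, the series $\varphi\sum_jd_jHe_j$ converges in $L^1$. By uniqueness of Fourier transforms, it is the difference of the two densities. Its norm is at most $k^{-k/8}\le n^{-2}$ for large $n$. The two laws of the sample are therefore within $1/n$ in total variation, and (10) gives

$$\mathcal R_n(2\mathbb P)\gtrsim\tau^4\asymp\left(\frac{\log k}k\right)^2\asymp\frac{(\log\log n)^4}{\log^2n}.\qquad\square$$

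## C Auxiliary results

The first lemma is a version of the classical minimum modulus estimate [11].

**Lemma 7.** *If $f$ is entire, $f(0)=1$ and $|f|\le e^K$ on $|z|\le8R$, then $|f|\ge e^{-7K}$ on some circle $|z|=\rho$ with $\rho\in[R,2R]$.*

*Proof.* Rescale so that $R=1$. By Jensen's formula, $f$ has $l\le K/\log2$ zeros $w_j$ in $|z|<4$. Write $f=gB$, where $B(z)=\prod_j4(z-w_j)/(16-\bar w_jz)$. The function $K-\log|g|$ is nonnegative and harmonic in $|z|<4$, and is at most $K$ at the origin. Harnack's inequality gives $|g|\ge e^{-2K}$ on $|z|\le2$. On the same disc, $|B(z)|\ge6^{-l}\prod_j\big||z|-|w_j|\big|$. By Chebyshev's extremal theorem, a monic polynomial of degree $l$ has modulus at least $4^{-l}$ somewhere in $[1,2]$. On the corresponding circle, $|f|\ge e^{-2K}24^{-l}\ge e^{-7K}$. $\square$

**Lemma 8.** *Let $f\in\mathbb Z[x]$ be nonconstant with positive leading coefficient, and let $I$ be the positive integers or the primes. Discard values of $f$ below $3$. If $I'\subset I$ has positive upper density relative to $I$, then $f(I')$ is spread. The set $f(I)$ is regular, and finite unions of regular sets are regular.*

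*Proof.* For irrational $\alpha$, the sequence $(\alpha f(j))_{j\in I}$ is uniformly distributed modulo one. This is Weyl's theorem for the integers [8] and the theorem of Vinogradov and Rhin for the primes [15]. By Weyl's criterion, $(f(j)\theta)_{j\in I}$ is uniformly distributed in the torus for every $\theta$ in Definition 1. A closed set containing the points indexed by $I'$ therefore has measure at least the upper density of $I'$.

The condition $f(j)\equiv a\pmod m$ selects a union of residue classes of $j$. Such a union meets $I$ in a finite set or in a set of positive relative density; for the primes, this is the prime number theorem for progressions. Hence $f(I)$ is regular. The last claim holds because a set containing a spread set is spread. $\square$

## D Notation

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, which is universal unless a dependence is stated, and $a\asymp b$ if also $b\lesssim a$. Rate statements concern large $n$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\gcd(0,m)=m$. The standard normal density is $\varphi$. The monic Hermite polynomials $He_j$ satisfy $\int e^{zx}He_j(x)\varphi(x)\,dx=z^je^{z^2/2}$ and $\int He_j^2\varphi=j!$.
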